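\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Rand}{\textsc{Rand}}
\newcommand{\Gift}{\textsc{Gift}}
\newcommand{\Two}{\textsc{Two}}
\newcommand{\All}{\textsc{All}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lw}{\mathrm{LW}}

\title{The Cost of Beating VCG in an Auto-bidding Setting:\\ Trade-offs for Anonymous Truthful Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With auto-bidders, a randomized truthful auction can have a price of anarchy (PoA) below 2, the PoA of VCG. Mehta's two-bidder auction reaches 1.896, but it gives up as much as 16.5\% of the welfare when bidders are quasi-linear. We determine how much of this sacrifice is necessary. An auction has \emph{loss} $\eta$ if the expected winning bid is at least $1-\eta$ times the highest bid. It has \emph{window} $\alpha$ if the winning bid is always at least $1/\alpha$ times the highest bid. Consider anonymous truthful single-slot auctions, run separately on each query, and $n\ge2$ target-CPA bidders with bid multipliers at least 1. For all $\alpha>1$ and $0<\eta\le1/4$, the best PoA is
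\[
2-\Theta\Big(\min\Big\{(\alpha-1)^2,\ \ \eta(\alpha-1),\ \ \sqrt{\eta/n}+\eta\ln(1/\eta),\ \ 1/n\Big\}\Big),
\]
with absolute constants. With no restriction on the window it is $2-2\sqrt{\eta/(n-1)}\pm O(\eta\ln(1/\eta))$. The leading term is attained by a slightly perturbed second-price auction that occasionally gives the query away. With two bidders, this auction beats 1.896 at a loss of 0.35\%.
\end{abstract}

\section{Introduction}
An auto-bidder maximizes the value it obtains over many queries, subject to a bound on its average cost per unit of value. When such bidders compete in second-price (VCG) auctions, half of the optimal welfare can be lost in equilibrium, so the price of anarchy (PoA) is 2~\cite{ABM19}. Mehta~\cite{Meh22} showed that randomization does better. His two-bidder auction $\Rand(\alpha,p)$ lets the lower bidder win with probability $p$ whenever the bids are within a factor $\alpha$. For $\alpha\simeq1.703$ and $p=2/5$ its PoA is about 1.896. He also proved that the advantage over VCG of any anonymous truthful auction vanishes as the number of bidders grows.

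This improvement has a cost. VCG is exactly efficient for quasi-linear bidders, and an auction that sometimes passes over the highest bid is not. With the parameters above, $\Rand$ can choose a bid that is 41\% below the highest, and the expected winning bid can be 16.5\% below it. A platform that is unsure how its bidders behave may want to limit both figures. We capture the first by the \emph{window} of the auction and the second by its \emph{loss} (Def.~\ref{def:loss}). They are the ex-post and the expected welfare guarantees for quasi-linear bidders. Our question is: \emph{how far below 2 can the PoA go for a given window and a given loss?}

\subsection{Results}
We answer the question up to absolute constants, for anonymous truthful auctions in the model of~\cite{Meh22} (Sec.~\ref{sec:prelim}). Call $2-\poa$ the \emph{gain} of an auction. Let $G(n,\alpha,\eta)$ be the supremum of the gain over $n$-bidder auctions with window $\alpha$ and loss $\eta$. Throughout, $n\ge2$, $\alpha\in(1,\infty]$ and $\eta\in(0,1/4]$. Put
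\[
\Phi(n,\alpha,\eta)=\min\Big\{(\alpha-1)^2,\ \ \eta(\alpha-1),\ \ \sqrt{\eta/n}+\eta\ln(1/\eta),\ \ 1/n\Big\}.
\]
Our main result ({\bf Theorem~\ref{thm:main}}) is that $G=\Theta(\Phi)$, and that
\[
2\sqrt{\frac{\eta}{n-1}}-6\eta\ \le\ G(n,\infty,\eta)\ \le\ 2\sqrt{\frac{\eta}{n-1}}+12\eta\ln\frac1\eta .
\]
It combines two constructions ({\bf Theorems~\ref{thm:gift} and~\ref{thm:layered}}) with an impossibility result ({\bf Theorem~\ref{thm:lower}}). The latter uses exact equilibria, and assumes neither continuity nor scale invariance of the auction. We point out three consequences.

\emph{The gain can be much larger than the loss.} The gain of $\Rand$ is at most $\sqrt2$ times its loss ({\bf Proposition~\ref{prop:rand}}). The optimal gain for two bidders is about $2\sqrt\eta$ when $\eta$ is small. For example, a loss of 0.35\% gives a PoA below 1.895, and a loss of 2\% gives a PoA below 1.79.

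\emph{This requires a wide window.} The gain is always at most $2\eta(\alpha-1)$. So the square-root rate needs $\alpha=\Omega(1/\sqrt\eta)$ for two bidders: the auction must now and then select a bid far below the highest. Within the window $\alpha\simeq1.703$ there is little room to improve on $\Rand$, since no anonymous truthful auction with that window has a PoA below 1.873.

\emph{With many bidders, the best order of gain is cheap.} The gain never exceeds $1/n$. With an unrestricted window, a loss of order $1/(n\ln n)$ is necessary and sufficient for a gain of order $1/n$. Alternatively, a window of $1+\Theta(1/\sqrt n)$ suffices, and no asymptotically narrower window does.

The loss is measured against the bids. It is not an instance-by-instance comparison with the auto-bidding equilibria of VCG. We have not optimized the constants in $G=\Theta(\Phi)$, or the PoA that is attainable when loss and window are both unrestricted.

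\subsection{Related Work}
The model and the PoA of VCG are due to Aggarwal, Badanidiyuru and Mehta~\cite{ABM19}. The closest work is~\cite{Meh22}, from which we take three things. Our layered auctions are built from two extensions of $\Rand$ to $n$ bidders. Our PoA bounds charge the optimum to value plus spend, as in~\cite{ABM19,Meh22}. Our bad instances use their device of uncontested queries that finance overbidding.

Liaw, Mehta and Perlroth~\cite{LMP23} obtain a PoA of 1.8 for two bidders with a non-truthful auction, and about 1.9 with a continuous version of $\Rand$. Both auctions randomize only within a constant ratio of bids. Their impossibility result, which extends that of~\cite{Meh22}, bounds the gain by $O(1/n)$ for approximate equilibria. So the last term of $\Phi$ is known in order of magnitude, and we include a short proof for completeness. None of these papers, nor the survey~\cite{ABB24}, studies the trade-off between gain and loss. A separate line of work improves the PoA using information about the values~\cite{DMMZ21,BDM21}, which our auctions do not have.

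Mixtures of a second-price auction and a free lottery were used by Hartline and Roughgarden~\cite{HR08} for a different objective, the surplus of quasi-linear bidders. Randomization among the few highest bidders was used for revenue in~\cite{CLMN14}. Perturbing bids to make an auction continuous is an idea of Borgs et al.~\cite{BCI07}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Auto-bidding and truthful auctions}
There are $n$ bidders and finitely many single-slot queries. Bidder $i$ has value $v_{ij}\ge0$ for query $j$. Targets and click-through rates are absorbed into the values, so each bidder's constraint is that its expected spend is at most its expected value.

Each query is sold separately by the same auction. On bids $b$, bidder $i$ wins with probability $x_i(b)$, where $\sum_ix_i(b)\le1$. All auctions in this paper are \emph{anonymous}: permuting the bids permutes the outcome. They are also \emph{truthful}: $x_i$ is non-decreasing in $b_i$, and the expected payment is given by Myerson's formula~\cite{Mye81},
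\[
p_i(b)=b_ix_i(b)-u_i(b),\qquad u_i(b)=\int_0^{b_i}x_i(z,b_{-i})\,dz .
\]
Thus each increment of allocation is priced at the bid at which it is obtained. We call $u_i$ the \emph{surplus} of bidder $i$, and write $R(b)=\sum_ip_i(b)$ for the revenue.\medskip

{\bf Equilibrium.} Bidder $i$ chooses a multiplier $\mu_i\ge1$ and bids $\mu_iv_{ij}$ on query $j$. Let $V_i$, $P_i$ and $U_i$ be its total value, payment and surplus, so that
\begin{equation}
\label{eq:identity}
U_i=\mu_iV_i-P_i .
\end{equation}
The multipliers form an \emph{equilibrium} if $P_i\le V_i$ for all $i$, and no bidder can increase its value by changing its multiplier while keeping its constraint. This is the exact equilibrium of~\cite{Meh22}. We will use the following standard fact:
\begin{equation}
\label{eq:br}
\text{a bidder with $\mu_i>1$ and $P_i=V_i$ has no profitable deviation.}
\end{equation}
Indeed, if a deviation gives $P_i'\le V_i'$, then truthfulness yields $(\mu_i-1)V_i'\le\mu_iV_i'-P_i'\le\mu_iV_i-P_i=(\mu_i-1)V_i$.\medskip

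{\bf Price of Anarchy.} The liquid welfare is $\lw=\sum_iV_i$, and its optimum is $\opt=\sum_j\max_iv_{ij}$. The PoA is the supremum of $\opt/\lw$ over all $n$-bidder instances and their equilibria.

\subsection{Window and loss}
\begin{definition}
\label{def:loss}
Let $W(b)$ be the random bid of the winner, with $W(b)=0$ if the query is not sold. An auction has \emph{window} $\alpha$ if $W(b)\ge\frac1\alpha\max_ib_i$ with probability one, for every $b$. It has \emph{loss} $\eta$ if $E[W(b)]\ge(1-\eta)\max_ib_i$ for every $b$.
\end{definition}
Both parameters are upper bounds. A finite window forces a sale whenever some bid is positive, and $\alpha=\infty$ is no restriction. The auction $\Rand(\alpha,p)$, where $p\le1/2$, has window $\alpha$ and loss $p(1-1/\alpha)$.

Suppose that an auction has loss $\eta$, and that a bidder bids $z$ times the highest competing bid. Its allocation $x$ then satisfies $zx+(1-x)\ge(1-\eta)\max\{z,1\}$. Hence
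\begin{equation}
\label{eq:loss}
x\le\frac{\eta}{1-z}\quad\text{if }z<1,\qquad\qquad 1-x\le\eta+\frac{\eta}{z-1}\quad\text{if }z>1 .
\end{equation}

\subsection{The auctions}
\begin{definition}
The auction $\Gift(\eta)$ gives the query for free to each of the $n$ bidders with probability $\eta/(n-1)$. With the remaining probability it runs a second-price auction.
\end{definition}
The highest bid wins with probability at least $1-\eta$, so $\Gift(\eta)$ has loss $\eta$.

\begin{definition}
Sort the bids as $b_1\ge b_2\ge\cdots$, breaking ties uniformly at random. A \emph{layered auction} starts by allocating to bidder 1, and then applies a finite list of layers. Each layer has a \emph{ratio} $r>1$ and is of one of two kinds.
\begin{itemize}
\item $\Two(r,q)$ moves probability $q$ from bidder 1 to bidder 2 if $b_1\le rb_2$. Its \emph{mass} is $2q$.
\item $\All(r,q)$ moves probability $q$ from bidder 1 to each $i\ge2$ with $b_1\le rb_i$. Its \emph{mass} is $nq$.
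\end{itemize}
The total mass must be at most 1. Payments are given by Myerson's formula.
\end{definition}
With two bidders, a single layer of either kind is $\Rand(r,q)$, except at the boundary $b_1=rb_2$. The one-layer auctions $\Two(r,1/2)$ and $\All(r,1/n)$ have monotone allocation rules. A layered auction is a mixture of these, weighted by the masses, and of the second-price auction. It is therefore truthful. Its window is its largest ratio.

\begin{definition}
For an auction $\mathcal A$ and $\delta>0$, the \emph{smoothed auction} $\mathcal A^\delta$ draws independent $\xi_i$ uniformly from $[1,1+\delta]$, runs $\mathcal A$ on the bids $\xi_ib_i$, and divides the payment of bidder $i$ by $\xi_i$.
\end{definition}
Smoothing preserves anonymity and truthfulness. It multiplies the window by at most $1+\delta$ and adds at most $\delta$ to the loss. It makes $V_i$ and $P_i$ continuous in the multipliers.

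\section{Auctions with a small loss and a large gain}

\subsection{Techniques and Intuition}
Suppose that a bidder receives a free share $\theta$ of the queries it loses. This creates slack $\theta$ in its constraint per unit of lost value, and an auto-bidder spends its slack. At multiplier $1+\epsilon$, a unit of value uses up at most $\epsilon$ of slack, so the bidder wins at least about $\theta/\epsilon$ of value. Its higher bids also raise the prices of the queries it loses by a fraction $\epsilon$, and the winners must cover those prices with value of their own. The two effects add up to $\theta/\epsilon+\epsilon\ge2\sqrt\theta$. Lemma~\ref{lem:certificate} makes this precise. Unlike the analysis of $\Rand$, it uses the fact that bidders best-respond.

With a finite window, a bidder at the edge of the window has no surplus. There the gain has to come from a price above the second bid, as it does in $\Rand$. We therefore nest the layers, so that an inner layer raises the price before the outer layers stop providing surplus.

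\subsection{Bounding the PoA}
\begin{lemma}
\label{lem:certificate}
Let $\kappa\ge1$ and $\lambda>0$. Suppose that in auction $\mathcal A$ a bidder can always obtain allocation at least $1/\kappa$ by bidding high enough. Suppose also that
\begin{equation}
\label{eq:triangle}
\sqrt{b_i}\le\sqrt{\kappa\,u_i(b)}+\sqrt{\lambda R(b)}
\end{equation}
for every $i$ and every $b$ whose positive entries are distinct. Then $\poa(\mathcal A^\delta)\le\kappa+(1+\delta)\lambda$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:triangle} to the perturbed bids, divide by $\sqrt{\xi_i}$, and take expectations. By concavity of the square root, $\mathcal A^\delta$ satisfies \eqref{eq:triangle} at every $b$, with $\lambda'=(1+\delta)\lambda$ in place of $\lambda$.

Fix an equilibrium of $\mathcal A^\delta$. Let $R_j$ be the revenue of query $j$, and let $u_{ij}$ be the surplus of $i$ on it. Let $O_i$ be the set of queries given to $i$ in an optimal allocation. We claim that
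\begin{equation}
\label{eq:perbidder}
\sum_{j\in O_i}v_{ij}\le\kappa V_i+\lambda'\sum_{j\in O_i}R_j .
\end{equation}
\begin{enumerate}
\item Suppose $P_i<V_i$. Then no multiplier gives $i$ more value. Otherwise, raise $\mu_i$ to the largest multiplier with the same value. This changes neither its allocations nor its payments, and by continuity a slightly larger multiplier is a profitable deviation. Hence $V_i\ge\frac1\kappa\sum_jv_{ij}$.
\item Suppose $P_i=V_i$ and $\mu_i=1$. Then $U_i=0$ by \eqref{eq:identity}, and \eqref{eq:triangle} gives $v_{ij}\le\lambda'R_j$ for all $j$.
\item Suppose $P_i=V_i$ and $\mu_i>1$. By \eqref{eq:triangle} and Cauchy--Schwarz,
\[
\mu_iv_{ij}\le\Big(\sqrt{\kappa u_{ij}}+\sqrt{\lambda'R_j}\Big)^2\le\mu_i\Big(\frac{\kappa u_{ij}}{\mu_i-1}+\lambda'R_j\Big).
\]
Divide by $\mu_i$, sum over $O_i$, and use $U_i=(\mu_i-1)V_i$.
\end{enumerate}
This proves \eqref{eq:perbidder}. The lemma follows by summing over $i$, since $\sum_jR_j=\sum_iP_i\le\lw$.
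\end{proof}

{\bf Existence of equilibria.} The bounds we derive from this lemma are not vacuous. Every auction we apply it to runs a second-price auction with probability at least $1/2$, and gives a bidder its largest possible allocation once it leads by a fixed factor. After smoothing, take a Brouwer fixed point of $\mu\mapsto\mu+V-P$, clipped to $[1,M]^n$. Since $P_i\le V_i$ whenever $\mu_i=1$, each bidder has either $P_i=V_i$, or $\mu_i=M$ and $P_i\le V_i$. The total revenue is then at most $\opt$, which bounds all second-highest bids independently of $M$. So for large $M$, a bidder at $M$ already has its largest possible value. A bidder with $1<\mu_i<M$ is covered by \eqref{eq:br}. A bidder with $\mu_i=1$ has $U_i=0$. By continuity it wins no value, and any value it could win would cost strictly more than it is worth. The fixed point is thus an equilibrium.

\begin{theorem}
\label{thm:gift}
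For $n\ge2$, $\eta\in(0,1/4]$ and $\delta>0$, the auction $\Gift(\eta)^\delta$ has loss $\eta+\delta$ and
\[
\poa\le\frac{2(1+\delta)}{1-\eta+\sqrt{\eta(1-\eta)/(n-1)}} .
\]
\end{theorem}
\begin{proof}
Let $\theta=\eta/(n-1)$, and let $w=1-\eta-\theta$ be the probability of the second-price auction. Take
\[
\kappa=\frac1{1-\eta}=\frac1{\theta+w},\qquad\lambda=\frac{(1-\sqrt{\kappa\theta})^2}{w}.
\]
Consider a bidder with $b_i>0$ and highest competing bid $h$, and put $y=\min\{1,h/b_i\}$. Then $u_i=b_i(\theta+w(1-y))$ and $R\ge b_iwy$. So \eqref{eq:triangle} follows from
\[
\sqrt{\kappa(\theta+w(1-y))}+\sqrt{\lambda wy}\ge1 .
\]
This holds because the left side is concave in $y$, and equals 1 at $y=0$ and at $y=1$. A high bid obtains allocation $1-\eta=1/\kappa$, so Lemma~\ref{lem:certificate} applies. Finally, $w=(1-\kappa\theta)/\kappa$ gives
\[
\kappa+\lambda=\frac{2\kappa}{1+\sqrt{\kappa\theta}}=\frac{2}{1-\eta+\sqrt{\theta(1-\eta)}} .\qedhere
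\]
\end{proof}

\subsection{The effect of a layer}
Layered auctions are scale invariant. If $b_2=0$, then $u_i=b_i$ for all $i$, and \eqref{eq:triangle} holds with $\kappa=1$. So consider sorted bids with $b_2=1$ and distinct positive entries. Let $D=1-b_3$, where $b_3=0$ if $n=2$.

Myerson's formula is linear in the allocation rule. Hence the revenue is 1 plus a contribution from each layer, and the surplus of a bidder $i\ge2$ is a sum of contributions from the layers. For a layer of ratio $r$, write $\rho=1-1/r$. We use the notation $y_+=\max\{y,0\}$.\medskip

{\bf The layer $\Two(r,q)$.} Let a bidder's two highest competing bids be $h\ge l$. With this layer alone, its allocation jumps by $q$ at $\max\{l,h/r\}$, by $1-2q$ at $h$, and by $q$ at $rh$. We have $(h,l)=(1,b_3)$ for bidder 1 and $(h,l)=(b_1,b_3)$ for bidder 2. Therefore:
\begin{itemize}
\item[(T1)] If $b_1\le r$, the layer lowers the revenue by at most $2q\min\{D,\rho\}$, and it adds $q\min\{D,1-b_1/r\}$ to $u_2$.
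\item[(T2)] If $b_1>r$, the layer raises the revenue by $q(r-1-\min\{D,\rho\})$, which is at least $q(r-1)\rho$.
\end{itemize}

{\bf The layer $\All(r,q)$.} The auction $\All(r,1/n)$ always sells, and it prices every increment of allocation at $1/r$ or more. Therefore:
\begin{itemize}
\item[(A)] The layer lowers the revenue by at most $nq\rho$, and it adds $q(b_i-b_1/r)_+$ to $u_i$ for each $i\ge2$.
\end{itemize}
The two kinds of layer add at most $q\rho$ and $nq\rho$ to the loss, respectively.

Let $\phi_i=(\sqrt{b_i}-\sqrt{u_i})^2$. For $i\ge2$ we have $u_i\le b_i\le1$, and so
\begin{equation}
\label{eq:phi}
\phi_i\le b_i\le1\qquad\text{and}\qquad\phi_i\le1-\sqrt{u_i}.
\end{equation}
Call a layered auction \emph{light} if the sum of mass times ratio over its layers is at most $1/2$.

\begin{lemma}
\label{lem:layered}
Let $\mathcal A$ be a light layered auction and let $0<g\le1$. Suppose that $\phi_i\le R-g$ for every $i\ge2$, at every profile as above. Then $\poa(\mathcal A^\delta)\le2-g/3$ for all small enough $\delta$.
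\end{lemma}
\begin{proof}
We first show that $\phi_1\le\phi_2$. Let $x(z)$, $p(z)$ and $u(z)$ describe the outcome for bidder 1 when it bids $z>1$. Only layers of ratio at least $z$ take probability from it, so lightness gives $z(1-x(z))\le1/2$. The second-price part of the mixture has weight at least $1/2$, so $p(z)\ge1/2$. Thus $u=zx-p\le zx^2$. Since $u'=x$ almost everywhere, $\sqrt z-\sqrt{u(z)}$ is non-increasing for $z\ge1$. Moreover, a layer contributes $q\min\{D,\rho\}$ or $q\rho$ to $u(1)$, according to its kind, and this is at least its contribution to $u_2$. Hence $\sqrt{\phi_1}\le1-\sqrt{u(1)}\le\sqrt{\phi_2}$.

Every bidder now has $\phi_i\le\min\{1,R-g\}$, so $(1+g)\phi_i\le R$. Apply Lemma~\ref{lem:certificate} with $\kappa=1$ and $\lambda=1/(1+g)\le1-g/2$.
\end{proof}

\subsection{An auction for every window and loss}
\begin{theorem}
\label{thm:layered}
There is an absolute constant $c_0>0$ such that, for all $n\ge2$, $\alpha\in(1,\infty]$ and $\eta\in(0,1/4]$, some smoothed layered auction has window $\alpha$, loss $\eta$, and PoA at most $2-c_0\Phi(n,\alpha,\eta)$.
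\end{theorem}
\begin{proof}
We have $\Phi\le\Phi_1+\Phi_2$, where
\[
\Phi_1=\min\big\{(\alpha-1)^2,\eta(\alpha-1),\sqrt{\eta/n},1/n\big\},\qquad
\Phi_2=\min\big\{(\alpha-1)^2,\eta(\alpha-1),\eta\ln(1/\eta),1/n\big\}.
\]
If $\alpha<9$ or $\eta>2^{-8}$, then $\Phi_2\le\min\{8\eta,1/n\}\le3\sqrt{\eta/n}$, and so $\Phi_2\le3\Phi_1$. It therefore suffices to achieve gain $\Omega(\Phi_1)$ always, and gain $\Omega(\Phi_2)$ when $\alpha\ge9$ and $\eta\le2^{-8}$.

In each case we build a light layered auction that satisfies Lemma~\ref{lem:layered}, with all ratios strictly below $\alpha$ and with loss $\eta/2$. Smoothing with a small $\delta$ then completes the proof. Below, $c>0$ is a sufficiently small absolute constant. The constants in $O(\cdot)$ are absolute and do not depend on $c$. Both constructions use
\[
r=1+\min\{(\alpha-1)/8,\ 1/\eta\}\le2/\eta .
\]

{\bf (1) Gain $\Omega(\Phi_1)$.} Let $g=c\Phi_1$, $s=\min\{r,2\}$ and $\sigma=1-1/s$. The definition of $\Phi_1$ gives
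\[
g/\sigma^2=O(c),\qquad g/(r-1)=O(c\eta),\qquad ng^2\le c^2\eta,\qquad ng\le c .
\]
Use the three layers $\Two(r,q)$, $\Two(rs,q')$ and $\All(rs^2,\theta)$, where
\[
q=\frac{4g}{(r-1)\sigma},\qquad q'=64q^2\sigma,\qquad\theta=\frac{64g^2}{\sigma}.
\]
The first layer has $\sigma\le\rho\le2\sigma$, and all three have $\rho\le3\sigma$.

\emph{Window, lightness and loss.} We have $rs^2-1\le7(r-1)<\alpha-1$. Next, $qr\le4g/\sigma^2=O(c)$, so $q'\le q\le1/8$. Also $n\theta r=O(c)$: for $r\le2$ use $ng\le c$ and $g/\sigma=O(c)$, and for $r>2$ use $\sigma=1/2$ and $ng^2r\le2c^2$. Since $s\le2$, the auction is light. Its loss is at most $3\sigma(q+q'+n\theta)\le24g/(r-1)+192ng^2\le\eta/2$.

\emph{The condition of Lemma~\ref{lem:layered}.} The second layer lowers the revenue by at most $6q'\sigma=384q^2\sigma^2\le1536qg\le g$. The third lowers it by at most $3n\theta\sigma=192ng^2\le g$. If $b_1>r$, the first layer raises it by at least $4g$, by (T2). Then $R\ge1+2g$, and we are done by \eqref{eq:phi}.

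Now let $b_1\le r$, and put $m=\min\{D,\sigma\}$. By (T1),
\[
R\ge1-4qm-2g\ge1-m/2-2g .
\]
There are three kinds of bidder $i\ge2$.
\begin{itemize}
\item For $i=2$, the second layer gives $u_2\ge q'm\ge(8qm)^2$, and the third gives $u_2\ge\theta\sigma=(8g)^2$. Hence $\phi_2\le1-\sqrt{u_2}\le1-4qm-4g$.
\item If $i\ge3$ and $b_i\ge1/s$, then $u_i\ge\theta(b_i-1/s^2)\ge\theta\sigma b_i=(8g)^2b_i$. Since $b_i\ge1/2$, we get $\phi_i\le b_i(1-8g)\le1-D-4g$.
\item If $b_i<1/s$, then $\phi_i\le1-\sigma\le1-m/2-3g$.
\end{itemize}
In each case $\phi_i\le R-g$.\medskip

{\bf (2) Gain $\Omega(\Phi_2)$, for $\alpha\ge9$ and $\eta\le2^{-8}$.} We use layers at logarithmically many scales. Their effects on revenue and surplus add up, while their losses form a geometric series.

Here $r\ge2$. Let $g=c\Phi_2$, $K=\lfloor\frac14\log_2(1/\eta)\rfloor$ and $t=2^{-K}$, so that $\eta^{1/4}\le t\le1/4$. The definition of $\Phi_2$ gives
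\[
g/(r-1)=O(c\eta),\qquad g/K=O(c\eta),\qquad g/t^2=O(c),\qquad g^2/t^2=O(c\eta),\qquad ng\le c .
\]
Use the following layers:
\begin{itemize}
\item[(i)] $\Two(r,q)$ with $q=8g/(r-1)$;
\item[(ii)] $\Two(2r,q')$ with $q'=(70g/t)^2$;
\item[(iii)] $\Two(1+2^{-k},q_k)$ with $q_k=8g\,2^k/K$, for $k=K+2,\dots,2K+1$;
\item[(iv)] $\All(1/(1-2^{-k}),\theta_k)$ with $\theta_k=2(35g)^2\,2^k/K$, for $k=1,\dots,K$.
\end{itemize}

\emph{Window, lightness and loss.} The largest ratio is $2r<\alpha$. The sums of mass times ratio over the four groups are $O(g)$, $O(q'/\eta)$, $O(g/t^2)$ and $O(ng^2/t)$. All are $O(c)$, so the auction is light. Consider a bidder $i\ge2$, and let $d=1-b_i/b_1$. A layer of index $k$ moves probability to $i$ only if $d\le2^{-k}$, and the sum of $2^kd$ over such $k$ is at most 2. So the loss is at most $q+q'+O(g/K)+O(ng^2/K)=O(c\eta)$, which is at most $\eta/2$.

\emph{The condition of Lemma~\ref{lem:layered}.} The four groups lower the revenue by at most $16gD$, $g$, $16g$ and $g$, respectively. Thus $R\ge1-34g$ always. By \eqref{eq:phi}, bidder $i$ satisfies the condition if $u_i\ge(35g)^2$, or $b_i\le1-35g$, or $R\ge1+g$. Note that $t/4\ge t^2/4\ge35g$. Every profile falls under one of the following cases.
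\begin{itemize}
\item $b_1>r$. By (T2), layer (i) raises the revenue by at least $4g$, and the layers (iii) do not lower it. So $R\ge1+2g$.
\item $b_1\le r$ and $D\ge t^2/4$. Then $b_i\le1-35g$ for $i\ge3$. Layer (ii) gives $u_2\ge q'\min\{D,1/2\}\ge(35g)^2$.
\item $b_1>1+t/4$ and $D<t^2/4$. Then (T2) applies to each layer (iii), and $D\le2^{-k}/2$ for each of them. Together they raise the revenue by at least $4g$. Since $16gD\le g$, we get $R\ge1+g$.
\item $b_1\le1+t/4$. If $b_i<1-t/4$, we are done. Otherwise $b_1-b_i\le t/2$, and the layers (iv) give
\[
u_i\ge\sum_{k=1}^K\theta_k\big(2^{-k}-t/2\big)\ge\sum_{k=1}^K\theta_k2^{-k-1}=(35g)^2 .\qedhere
\]
\end{itemize}
\end{proof}

\section{A matching impossibility result}

\subsection{Intuition}
We choose the bids first, and then choose values that make those bids an equilibrium. One bidder, the victim, ought to win the contested queries. The others value these queries very little, and pay for them out of uncontested queries.

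The main step is the square-root bound. A victim close to the top bid can be given a large share at little loss, so we place it well below the top, tied with $n-2$ other bidders. Anonymity and the loss then limit its share $x$ to about $\eta/(n-1)$. This share may be free, however, and the victim would spend the resulting slack by raising its bids. To absorb the slack, we add a few queries that the victim wins at a price close to its bid. If it wins an amount $t$ of these, its multiplier is about $1+x/t$, and the gain is about $t+x/t$. We take $t=\sqrt x$.

\subsection{From bid profiles to equilibria}
A \emph{family} is a finite set of bid profiles with positive rational weights. For bidder $k$, let $B_k$, $S_k$ and $P_k$ be the weighted sums of $b_k$, $b_kx_k(b)$ and $p_k(b)$ over the family. Let $R=\sum_kP_k$.

Suppose that the loss is $1/4$, and consider the profile $e=(5,1,0,\dots,0)$. By \eqref{eq:loss}, the first bidder would get at most $1/3$ by bidding $1/4$, and at least $2/3$ by bidding 4. So at $e$ its payment and its surplus are both positive.

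\begin{lemma}
\label{lem:instance}
Consider an anonymous truthful auction with loss $1/4$.
\begin{itemize}
\item[(a)] For every family with $R>0$ and every bidder $i$ with $S_i>0$,
\[
\poa\ge1+\frac{P_i}{S_i}\cdot\frac{B_i-S_i}{R}.
\]
\item[(b)] Suppose that the auction has a finite window $\alpha$. Let $\pi(h)$ be the payment of a bidder who bids more than $\alpha h$ against a single positive bid $h$. Then $\poa\ge1+h/\pi(h)$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that in some family each bidder has either $S_k>P_k>0$ or $S_k=P_k=0$. Set $\mu_k=S_k/P_k$ in the first case, and take any $\mu_k>1$ in the second. Turn each profile $b$ into a number of identical queries proportional to its weight, with values $b_k/\mu_k$. Each bidder's spend then equals its value, so the multipliers form an equilibrium by \eqref{eq:br}. Counting queries by weight, its welfare is $R$.

(a) Add all permutations of $e$ with a weight tending to zero. The claimed bound is continuous in this weight, so we may assume that $S_k>P_k>0$ for all $k$.

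Take integers $H$ and $M$. For each $k\ne i$, add a profile of weight $M/H$ in which $k$ bids $H$ and the others bid zero. Let $x_0$ and $p_0$ be the allocation and payment of a lone bidder. Since $x_0$ is monotone and bounded,
\[
\frac{p_0(H)}H=x_0(H)-\frac1H\int_0^Hx_0(z)\,dz\longrightarrow0\qquad\text{as }H\to\infty .
\]
The equilibrium of the enlarged family has welfare $R+(n-1)Mp_0(H)/H$. In terms of the sums before the enlargement, its multipliers satisfy $\mu_i=S_i/P_i$, and $\mu_k\le(S_k+M)/P_k$ for $k\ne i$. Giving the old queries to $i$, and each new query to its lone bidder, shows that
\[
\opt\ge\frac{B_iP_i}{S_i}+\sum_{k\ne i}\frac{MP_k}{S_k+M}.
\]
Let $H\to\infty$ and then $M\to\infty$. We get $\poa\ge(B_iP_i/S_i+R-P_i)/R$, as claimed.

(b) Use the single profile $(2\alpha h,h,0,\dots,0)$. The first bidder wins with certainty, pays $\pi(h)\ge h/\alpha$, and has positive surplus. All other bidders have $S_k=P_k=0$. Add uncontested queries for the first bidder as in (a), and let the second bidder's multiplier tend to 1. In the limit the welfare is $\pi(h)$, and $\opt\ge\pi(h)+h$.
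\end{proof}

\subsection{Proving the bound}
\begin{theorem}
\label{thm:lower}
Every anonymous truthful auction for $n\ge2$ bidders with loss $\eta\in(0,1/4]$ satisfies
\begin{enumerate}
\item $\poa\ge2-1/n$;
\item $\poa\ge2-2\sqrt{\eta/(n-1)}-12\eta\ln(1/\eta)$;
\item if it has a finite window $\alpha$, then $\poa\ge1+\frac1{1+\Gamma}\ge2-\Gamma$, where
\[
\Gamma=\min\Big\{\frac{(\alpha-1)^2}{2\alpha},\ \eta(\alpha-1+\ln\alpha)\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf (1) The number of bidders.} Take the profile $(1,\dots,1)$ with weight 1, and all permutations of $e$ with a common weight tending to zero. By anonymity, $P_i/R=1/n$. At the first profile each bidder gets the same share $x\in(0,1/n]$, so $(B_i-S_i)/S_i\to(1-x)/x\ge n-1$. Apply Lemma~\ref{lem:instance}(a).\medskip

{\bf (2) The loss.} Write $L=\ln(1/\eta)\ge\ln4$. By part (1) we may assume that $12\eta L<1/n$. Let
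\[
Z=\frac1{\sqrt{\eta(n-1)}},\qquad\text{so that}\qquad 2\le Z\le\eta^{-1/2}\quad\text{and}\quad Z\eta=\sqrt{\frac\eta{n-1}} .
\]

\emph{The first profile} is $(Z,1,\dots,1)$, with weight 1. The victim $i$ is one of the bidders who bid 1. These bidders all get the same share $x$. Their total share $X=(n-1)x$ satisfies, by \eqref{eq:loss},
\begin{equation}
\label{eq:X}
X\le\eta+2\eta/Z\le2\eta .
\end{equation}
Together they pay at most $X$. Let $f(z)$ be the top bidder's allocation when it bids $z$. By \eqref{eq:loss},
\[
\int_1^Z(1-f(z))\,dz\le\int_1^Z\Big(\eta+\min\Big\{1,\frac\eta{z-1}\Big\}\Big)dz\le\eta Z+\eta+\eta\ln\frac Z\eta .
\]
The top bidder pays at most $Z(1-X)-\int_1^Zf(z)\,dz$. Hence the revenue of this profile is at most $1+E$, where
\[
E=Z(\eta-X)_++3\eta+\tfrac32\eta L .
\]

\emph{The second profile} has weight $\omega$. In it, the victim and one other bidder bid 1, and the rest bid zero. These two bidders get the same share $y$, and $3/8\le(1-\eta)/2\le y\le1/2$. The revenue is at most $2y$. By \eqref{eq:loss}, the victim's surplus is at most
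\[
\int_0^1\min\Big\{1,\frac\eta{1-z}\Big\}dz=\eta(1+L).
\]
This is less than $y$, so the victim pays a positive amount and $R>0$.

\emph{Combining the two.} Put $t=\omega y$. Then
\[
S_i\ge t,\qquad S_i-P_i\le x+\omega\eta(1+L),\qquad B_i-S_i\ge1-x+t,\qquad R\le1+E+2t .
\]
It follows that
\[
\frac{P_i}{S_i}\ge1-\frac xt-3\eta(1+L),\qquad\frac{B_i-S_i}R\ge1-x-E-t .
\]
Apply Lemma~\ref{lem:instance}(a), and choose $\omega$ so that $t\to\sqrt x$. Since $0\le P_i/S_i\le1$, we obtain
\[
2-\poa\le2\sqrt x+x+E+3\eta(1+L).
\]
By the AM--GM inequality, $2\sqrt x=2Z\sqrt{\eta X}\le Z(\eta+X)$. With \eqref{eq:X}, this gives
\[
2\sqrt x+Z(\eta-X)_+\le Z\big(\eta+\max\{\eta,X\}\big)\le2Z\eta+2\eta .
\]
Using $x\le2\eta$, we conclude that $2-\poa\le2Z\eta+10\eta+\frac92\eta L\le2Z\eta+12\eta L$.\medskip

{\bf (3) The window.} For $z>1$, let $y(z,h)$ be the probability that the lower bid wins when the only positive bids are $h$ and $zh$. The window is finite, so the higher bid wins with the remaining probability. In particular, the allocation is monotone in each of the two bids, and hence measurable. Monotonicity and anonymity give $y(z,h)\le1/2$, and \eqref{eq:loss} gives $y(z,h)\le\eta/(1-1/z)$.

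The payment $\pi(h)$ is the integral, over a bidder's own bid, of its probability of losing against $h$. Splitting the integral at $h$ gives
\[
\frac{\pi(h)}h-1=\int_1^\alpha y(z,h)\,dz-\int_1^\alpha\frac{y(z,h/z)}{z^2}\,dz .
\]
Average this identity over $\ln h$ uniform in $[0,T]$. For fixed $z$, the averages of $y(z,h/z)$ and $y(z,h)$ differ by at most $(\ln\alpha)/T$. Letting $T\to\infty$, we get
\[
\inf_h\frac{\pi(h)}h-1\le\int_1^\alpha\min\Big\{\frac12,\frac{\eta}{1-1/z}\Big\}\Big(1-\frac1{z^2}\Big)dz\le\Gamma .
\]
Lemma~\ref{lem:instance}(b) completes the proof.
\end{proof}

The same lemma shows that no choice of parameters gives $\Rand$ the square-root rate.

\begin{proposition}
\label{prop:rand}
Let $\alpha>1$ and $0<p\le1/2$, and suppose that $\eta=p(1-1/\alpha)\le1/4$. Then the PoA of the two-bidder auction $\Rand(\alpha,p)$ is at least $2-\sqrt2\,\eta$.
\end{proposition}
\begin{proof}
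Here $\pi(h)/h=1+\eta(\alpha-1)$, so the gain is at most $\eta(\alpha-1)$ by Lemma~\ref{lem:instance}(b). This is the tight example of~\cite{Meh22}. Next apply Lemma~\ref{lem:instance}(a) to the lower bidder in the profile $(z,1)$, with $z\uparrow\alpha$. Then $S_i=p$, $P_i\to p$ and $R\to1-p+p/\alpha$. So the gain is also at most $(p/\alpha)/(1-p)\le2\eta/(\alpha-1)$. The geometric mean of the two bounds is $\sqrt2\,\eta$.
\end{proof}

We can now put the two directions together.

\begin{theorem}
\label{thm:main}
For all $n\ge2$, $\alpha\in(1,\infty]$ and $\eta\in(0,1/4]$, the optimal gain of anonymous truthful auctions satisfies
\[
c_0\,\Phi(n,\alpha,\eta)\le G(n,\alpha,\eta)\le12\,\Phi(n,\alpha,\eta)
\]
and
\[
-6\eta\le G(n,\infty,\eta)-2\sqrt{\frac\eta{n-1}}\le12\eta\ln\frac1\eta .
\]
\end{theorem}
\begin{proof}
Both upper bounds follow from Theorem~\ref{thm:lower}, using $\ln\alpha\le\alpha-1$ and $n-1\ge n/2$. The first lower bound is Theorem~\ref{thm:layered}. For the second, apply Theorem~\ref{thm:gift} to $\Gift(\eta-\delta)^\delta$ and let $\delta\to0$. With $a=\sqrt{\eta(1-\eta)/(n-1)}-\eta$, this gives
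\[
G(n,\infty,\eta)\ge2-\frac2{1+a}=2a-\frac{2a^2}{1+a}.
\]
The bound follows, since $a\ge\sqrt{\eta/(n-1)}-\frac32\eta$, $a^2\le\eta$ and $1+a\ge\frac34$.
\end{proof}

\end{document}
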